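# A REFLECTION PROOF OF POSITIVE DEFINITENESS FOR THE SINE TRANSFORM PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boman and Koltracht proved that their sine transform preconditioner is positive definite when it is built from a section of an infinite, banded, real symmetric Toeplitz matrix whose quadratic form has a positive lower bound $\Delta$. We prove this by evaluating that quadratic form on a vector made of mirror images of a given vector. The proof uses no factorization, generating function, eigenvector, or trigonometric identity, and it quotes no other result. It applies whenever the order of the section is at least the half-bandwidth, and it shows that the preconditioner has the same lower bound $\Delta$. For summable coefficients and $\Delta>0$, positive definiteness at large orders and clustering of the preconditioned spectrum follow by truncation.

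**Key words.** Toeplitz matrix, preconditioner, sine transform, method of images

**AMS subject classifications.** 15B05, 65F08, 65F10

## 0. Introduction.

A symmetric positive definite Toeplitz system

$$Au=v,\qquad A=(a_{|i-j|})_{i,j=1}^n,$$

is commonly solved by conjugate gradients with a preconditioner $P$ that some fast transform diagonalizes. The transform keeps each iteration cheap. The convergence analysis rests on two further requirements.

*Property 1.* The eigenvalues of $P^{-1}A$ form a cluster.

*Property 2.* The quadratic form of $P$ is positive on nonzero vectors.

Strang [11] took $P$ to be a circulant. Bini and Di Benedetto [2], and Boman and Koltracht [3], took it from the algebra diagonalized by the discrete sine transform, which had been studied by Bini and Capovani [1]. For $A$ of bandwidth $2b+1$ this preconditioner, denoted $P_b$, differs from $A$ by a Hankel block in each of two corners. Property 1 is then a matter of counting ranks, and the work lies in Property 2.

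The main theorem of [3], Theorem 4.2, establishes Property 2 when $2b+1<n$ and $A$ is a section of an infinite banded Toeplitz matrix that is positive definite, in the sense of being bounded below by some $\Delta>0$. The proof there combines a triangular Toeplitz factorization, the location of the zeros of the factor, and the Gohberg–Semencul formula. A second argument [3, Corollary 4.3] gives an unspecified lower bound independent of $n$.

The simplest earlier proof known to us is spectral. One diagonalizes $P_b$, finds that its eigenvalues are values of the generating function of $A$, and shows that this function is at least $\Delta$. The approach goes back to [1], [2], and the eigenvalue formula remains the usual tool; see, for instance, [7, (2.3) and Lemma 5.4]. Kailath and Olshevsky [8] treat preconditioners for eight sine and cosine transforms. Cheng [4] pointed out that $P_b$ can be merely semidefinite, so the meaning of the hypothesis matters. We return to this in §2.1.

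The present note shows that the diagonalization can be left out. Given $x\in R^n$, place $2m+1$ copies of $x$ in a row, reverse and negate every second copy, and put a zero between neighbors. The resulting vector $y$ satisfies

$$y^TA(\infty)y=x^TAx+2m\,x^TP_bx, \tag{1}$$

where $A(\infty)$ is the infinite matrix and $n\ge b$. Dividing by $2m$ and letting $m$ grow gives both the theorem and the corollary of [3].

Only the proof is offered as new, since the bound it yields also follows from the spectral argument. Its two ideas are classical. Odd reflection is the method of images, and the relation between reflection, trigonometric transforms, and Toeplitz-plus-Hankel matrices is developed in [9], [10], [12]. Long test vectors, whose end effects disappear in the limit, are the standard means of bounding a generating function by its Toeplitz forms; see [5]. We are not aware of an earlier proof of this theorem that applies the second idea directly to the first.

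Definitions are collected in §1. The theorem is proved in §2.1, and nonbanded matrices are treated in §2.2. Section 3 compares the proof with the spectral one. The Appendix applies the same calculation to two other preconditioners.

## 1. The preconditioner.

Let $a_0,a_1,\ldots$ be real numbers with $\sum|a_k|<\infty$. Put $A(\infty)=(a_{|i-j|})_{i,j\ge1}$, and let $A=A(n)$ be its leading $n\times n$ section. The matrix $J$ reverses the coordinates of $R^n$, so $J=J^T=J^{-1}$ and $JAJ=A$. Matrix norms are spectral norms.

**DEFINITION 1.** *Let*

$$\Delta=\inf\frac{y^TA(\infty)y}{y^Ty},$$

*where $y$ ranges over the nonzero real sequences of finite support. We call $A(\infty)$ positive definite if $\Delta>0$.*

This is the sense in which the term is used in [3]. The proof of Theorem 4.2 there requires a factor with no zeros on the unit circle, and §4.2 there takes this same infimum to be positive.

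**DEFINITION 2.** *Let $\zeta_0=I$. For $1\le p\le n$, let $\zeta_p$ be the $n\times n$ matrix with entry $1$ where $|i-j|=p$, entry $-1$ where $i+j=p$ or $i+j=2n+2-p$, and zeros elsewhere. For $b\le n$, the preconditioner of* [3] *is*

$$P_b=P_b(n)=\sum_{p=0}^b a_p\zeta_p.$$

When $a_k=0$ for all $k>b$, the definition reads, entry by entry,

$$(P_b)_{ij}=a_{|i-j|}-a_{i+j}-a_{2n+2-i-j}. \tag{2}$$

## 2. Positive definiteness by reflection.

### 2.1. Banded matrices.

A small case shows the mechanism. For $n=3$ and $b=2$, formula (2) gives $x^TP_2x=x^TAx-a_2x_1^2-a_2x_3^2$. Consider

$$y=(x_1,x_2,x_3,\;0,\;-x_3,-x_2,-x_1,\;0,\;x_1,x_2,x_3,\;0,0,\ldots)^T.$$

Each of the three groups contributes $x^TAx$ to $y^TA(\infty)y$. The entries on either side of the first zero contribute $-2a_2x_3^2$, and those on either side of the second contribute $-2a_2x_1^2$. The total is $x^TAx+2x^TP_2x$, which is (1) with $m=1$. Thus the Hankel corners of the preconditioner record the interaction of $x$ with its two mirror images.

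**THEOREM 2.1.** *Suppose that $a_k=0$ for $k>b$, and let $n\ge b$. Then*

$$x^TP_bx\ge\Delta\,x^Tx\qquad\text{for all }x\in R^n.$$

*In particular, if $A(\infty)$ is positive definite in the sense of Definition 1, then $P_b$ is positive definite and $\|P_b^{-1}\|\le1/\Delta$.*

*Proof.* Let $B=(a_{n+1+j-i})_{i,j=1}^n$. Reversing its rows gives $(JB)_{ij}=a_{i+j}$, and reversing its columns gives $(BJ)_{ij}=a_{2n+2-i-j}$. So (2) says that

$$P_b=A-JB-BJ. \tag{3}$$

Delete from $A(\infty)$ the rows and columns whose indices are multiples of $n+1$. The remaining indices fall into groups of $n$, and indices in nonadjacent groups differ by more than $n\ge b$. The remaining principal submatrix is therefore

$$M=\begin{pmatrix}A&B&&\\ B^T&A&B&\\ &B^T&A&\ddots\\ &&\ddots&\ddots\end{pmatrix}.$$

Let $w$ consist of the $2m+1$ blocks $x,\,-Jx,\,x,\ldots,-Jx,\,x$, followed by zeros. In $w^TMw$, each of these blocks contributes $x^TAx$, because $JAJ=A$. Each of the $m$ adjacent pairs $(x,-Jx)$ contributes $-2x^TBJx$, and each of the $m$ adjacent pairs $(-Jx,x)$ contributes $-2x^TJBx$. By (3) and the definition of $\Delta$,

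$$x^TAx+2m\,x^TP_bx=w^TMw\ge\Delta\,w^Tw=(2m+1)\Delta\,x^Tx.$$

Divide by $2m$ and let $m\to\infty$. □

Theorem 2.1 contains Theorem 4.2 and Corollary 4.3 of [3], with $n>2b+1$ relaxed to $n\ge b$ and with an explicit constant.

*Remark 1.* No constant larger than $\Delta$ works for all $n$. Take a finitely supported $y\ne0$ and, for any sufficiently large $n$, form $x\in R^n$ by padding it with at least $b$ zeros at each end. The last two terms of (2) contribute nothing to $x^TP_bx$, so $x^TP_bx=y^TA(\infty)y$. Together with the theorem, this shows that $\lambda_{\min}(P_b(n))\to\Delta$.

*Remark 2.* If one assumes only that every finite section of $A(\infty)$ is positive definite, then $\Delta\ge0$, and Theorem 2.1 shows that $P_b$ is positive semidefinite. Nothing more is true in general (compare [4]). Let $a_0=2$ and $a_2=1$, with all other coefficients zero. Then

$$y^TA(\infty)y=y_1^2+y_2^2+\sum_{i\ge1}(y_i+y_{i+2})^2>0$$

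for every finitely supported $y\ne0$. Yet for $n=7$ and $x=(1,0,-1,0,1,0,-1)^T$ we have $x^TP_2x=x^TAx-x_1^2-x_7^2=2-1-1=0$.

### 2.2. Nonbanded matrices.

For a full matrix, the preconditioner in [3] is $P_n(n)$. The variant $P_{n-1}(n)$ uses only the entries of $A$, and we treat both. The passage from the banded case is the usual truncation argument, as in [3, §4.2], but Theorem 2.1 makes its constants explicit. Put

$$\varepsilon_b=2\sum_{k>b}|a_k|,$$

which decreases to zero as $b\to\infty$.

We use two standard facts about real symmetric matrices [6]. The norm is at most the largest absolute row sum. Also, adding a symmetric matrix $F$ moves each ordered eigenvalue by at most $\|F\|$ (Weyl's inequality).

**COROLLARY 2.2.** *Suppose that $\sum|a_k|<\infty$ and $\Delta>0$, and let $n$ be so large that $\varepsilon_{n-1}\le\Delta/2$. Let $P=P_d(n)$, where $d=n-1$ or $d=n$. Then $\lambda_{\min}(P)\ge\Delta/2$. Moreover, for $1\le b<n$, all but at most $2(b-1)$ eigenvalues $\lambda$ of $P^{-1}A$ satisfy*

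$$|\lambda-1|\le2\varepsilon_b/\Delta.$$

*Proof.* Let $a'_k=a_k$ for $k\le d$ and $a'_k=0$ for $k>d$. Replacing $a_k$ by $a'_k$ changes every finite section of $A(\infty)$ by a symmetric matrix with absolute row sums at most $\varepsilon_d$. The truncated infinite matrix is therefore bounded below by $\Delta-\varepsilon_d\ge\Delta/2$. By Theorem 2.1, so is $P$.

Since $d\ge n-1$, truncation leaves $A$ unchanged, and (2) gives

$$(A-P)_{ij}=a'_{i+j}+a'_{2n+2-i-j}.$$

Write $A-P=R+E$, where $R$ collects the terms with subscript at most $b$. Both $R$ and $E$ are symmetric. Only the first $b-1$ and last $b-1$ rows of $R$ can be nonzero, so its rank is at most $2(b-1)$. Each $a'_k$ with $k>b$ occurs at most twice in a row of $E$, so $\|E\|\le\varepsilon_b$. Now $P^{-1}A$ is similar to

$$\left(I+P^{-1/2}RP^{-1/2}\right)+P^{-1/2}EP^{-1/2}.$$

The matrix in parentheses has at most $2(b-1)$ eigenvalues different from $1$, and the last term has norm at most $2\varepsilon_b/\Delta$. Weyl's inequality gives the result. □

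Given a tolerance, one chooses $b$ so that $2\varepsilon_b/\Delta$ lies below it. The number of outliers is then bounded independently of $n$, which is the asymptotic clustering asserted in [3].

## 3. Comparison with the spectral proof.

Let $f(\theta)=a_0+2\sum_{p=1}^b a_p\cos p\theta$ and $\theta_k=k\pi/(n+1)$. Starting from the definitions in §1, the spectral proof must establish three facts.

(i) The vector $(\sin j\theta_k)_{j=1}^n$ is an eigenvector of $P_b$ with eigenvalue $f(\theta_k)$. This takes an addition formula and a check of the rows near the two ends. The verification in [3, Lemma 2.2] has five cases.

(ii) For $k=1,\ldots,n$ these vectors form a basis, so that no eigenvalue has been missed.

(iii) The inequality $f\ge\Delta$ holds everywhere. This is either quoted from the theory of Toeplitz forms [5] or proved by evaluating the form of $A(\infty)$ on a long piece of a complex exponential and passing to the limit.

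Once these facts are granted the theorem is immediate, so they are where the work of that proof lies. The proof in §2.1 consists of one calculation of the kind needed for (iii), performed on the images of $x$ instead of on an exponential. Because $x$ is arbitrary, (i) and (ii) are not needed, and the only preparation is the reversal of indices in (3). The sine transform is still the way to solve systems with $P_b$ quickly, but Property 2 can be proved without it.

## 4. Appendix. Other reflections.

Changing the way the copies are joined gives the corresponding known bounds for two other preconditioners. Suppose that $a_k=0$ for $k>b$, where $b<n$, and define $n\times n$ matrices $Q$ and $C$ by

$$Q_{ij}=a_{|i-j|}+a_{i+j-1}+a_{2n+1-i-j},\qquad C_{ij}=a_{|i-j|}+a_{n-|i-j|}.$$

The first is the cosine transform preconditioner built from the matrices $\chi_p$ of [3, Lemma 6.3]; see also [10]. The second is Strang's circulant [11] when $2b<n$.

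**PROPOSITION 4.1.** *If $a_k=0$ for $k>b$ and $b<n$, then $x^TQx\ge\Delta\,x^Tx$ and $x^TCx\ge\Delta\,x^Tx$ for all $x\in R^n$.*

*Proof.* Partition $A(\infty)$ into $n\times n$ blocks, deleting nothing. It is block tridiagonal, with $A$ on the diagonal and $K=(a_{n+j-i})_{i,j=1}^n$ above it. Comparing entries gives

$$Q=A+JK+KJ,\qquad C=A+K+K^T.$$

On the vector with $2m+1$ blocks $x,Jx,x,\ldots,Jx,x$, the form of $A(\infty)$ equals $x^TAx+2m\,x^TQx$. On the vector with $2m+1$ blocks all equal to $x$, it equals $x^TAx+2m\,x^TCx$. Both values are at least $(2m+1)\Delta\,x^Tx$. Divide by $2m$ and let $m\to\infty$. □
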